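# The Cost of Pinning Weighted-Median Opinion Dynamics on Small-World Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Hendrickx, Chen and Mei proved that constant inputs steer the continuous-time weighted-median opinion dynamics to a prescribed consensus exactly when the pinned individuals meet every cohesive set. Their simulations indicate that rewiring a ring lattice makes this harder. We determine how much harder, when the degree tends to infinity but is small relative to the group size. On Watts–Strogatz networks with rewiring probability $\beta\in(0,1)$ and bounded i.i.d. positive weights, the smallest sufficient pinned fraction converges in probability to
$$\frac12-\frac{1-e^{-r}}{2r},\qquad r=\frac{\beta}{1-\beta}.$$
Below this fraction, some majority never moves if it starts in agreement. Above it, everyone can be steered at an exponential rate independent of the group size. On $D$-dimensional lattices with a symmetric convex neighborhood, $e^{-r}$ becomes $e^{-cr}$ up to factors depending only on $D$, where $c/2^{D-1}$ is the packing density of the neighborhood. For $D\ge2$, the ring formula holds exactly for positive definite interaction kernels. Finally, we find the sharp lower bound over all symmetric stochastic base networks with small weights.

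*Key words:* Social Networks; Opinion Dynamics; Weighted Median; Pinning Control; Sphere Packing.

## 1 Introduction

### 1.1 Background and Motivations

Under the weighted-median mechanism [2], an individual responds to a majority of their contacts and not to an average. Han et al. [1] analyzed a continuous-time version and characterized the sets of individuals through which an outsider can dictate the final consensus. The size of the smallest such set measures the resilience of the group. From simulations on Erdős–Rényi and Watts–Strogatz networks with 30 nodes, they concluded that density raises resilience and clustering lowers it.

Their characterization does not say how large this set is. On a large ring lattice, a vanishing fraction of pinned individuals suffices, because a converted arc can advance along the ring. After rewiring, the individuals next to the arc also listen to distant, unconverted contacts. We compute the asymptotic cost of overcoming this resistance, and we show how far the conclusion about clustering can be taken.

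### 1.2 Literature Review

The pinning criterion of [1] has a discrete-time counterpart in [3]. In graph theory, a set meeting all cohesive sets is called a strict-majority target set, contagious set, or irreversible dynamic monopoly. For undirected graphs with $n$ nodes and large degree $d$, the general upper bounds are about $n/2$ [5,6]. The edge-counting lower bound for regular graphs is only of order $n/d$ [7]. Minimal contagious sets in random regular graphs have been studied by the cavity method [8]. Randomly placed seeds have been analyzed on Erdős–Rényi graphs [9] and on lattices with added random matchings [10].

Morris [11] related contagion to cohesive sets and studied advancing fronts on lattices. Centola and Macy [12] showed, largely by simulation, that the rewiring of Watts and Strogatz [4] can stop threshold contagion. Spreading times for a fixed threshold are bounded in [13]. To our knowledge, the optimal seed fraction under the majority rule on these networks had not been determined.

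Several of our tools are borrowed. Describing target sets by orders is standard [5], and one lower bound adapts the edge count of [7]. The other two use an averaging property of vertex-transitive graphs [14] and a quadratic-form argument in the spirit of Motzkin and Straus [15]. That a negative Fourier mode favors a modulated density is familiar from soft-matter physics [16].

### 1.3 Contribution

All results concern a fixed $\beta\in(0,1)$ and degrees tending to infinity, arbitrarily slowly. On lattices the degree is also $o(n)$.

Firstly, we determine the limiting pinned fraction for Watts–Strogatz networks (Theorem 7). The lower bound holds against a manipulator who knows every link and weight. Slightly above it, the steering time is bounded independently of $n$.

Secondly, we treat higher-dimensional lattices. For uniform neighborhoods, the behavior as $\beta\to1$ is governed by the packing density (Theorem 8). In dimension at least two, we characterize the kernels that obey the ring formula (Theorem 9). It follows that the rewired square lattice is less clustered than the rewired ring and yet strictly less resilient.

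Thirdly, we find the least resilience that rewiring guarantees on any symmetric stochastic base network with small weights, and we construct networks attaining it (Theorem 10).

### 1.4 Organization

Section 2 defines the model. Section 3 gives the analysis, Section 4 discusses it, and Section 5 concludes. Technical proofs are in the appendices.

## 2 Basic Definitions and Model Setup

Let $\mathcal V$ be a set of $n$ nodes and $W$ a row-stochastic influence matrix. For a matrix $X$ and $U\subseteq\mathcal V$, write $X(i,U)=\sum_{j\in U}X_{ij}$. A weighted median of $x$ for node $i$ is an entry of $x$ such that the strictly smaller entries and the strictly larger entries each have weight at most $1/2$ in row $i$. Let $\mathrm{Med}_i(x;W)$ be the one closest to $x_i$. This map is non-expanding in the maximum norm [1].

**Definition 1 (Pinned dynamics).** Given a pinned set $S\subseteq\mathcal V$, a target $u\in\mathbb R$ and a gain $\gamma\in(0,1)$, the opinions obey
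$$\dot x_i=\gamma_iu+(1-\gamma_i)\,\mathrm{Med}_i(x;W)-x_i,\tag{1}$$
where $\gamma_i=\gamma$ on $S$ and $\gamma_i=0$ elsewhere.

This is the form used in the proof of the pinning result of [1].

**Definition 2 (Pinning number).** A nonempty set $\mathcal M$ is *cohesive* if $W(i,\mathcal M)\ge1/2$ for all $i\in\mathcal M$. The *pinning number* $\mathrm{pin}(W)$ is the least size of a set meeting every cohesive set.

By [1], all solutions of (1) converge to $u\mathbf 1$ if and only if $S$ meets every cohesive set.

**Definition 3 (Substrate and rewiring).** A *substrate* is a sequence, with $n\to\infty$, of symmetric row-stochastic matrices $A$ with zero diagonal such that
$$a_{\max}\log(1+d)\to0.$$
Here $a_{\max}$ is the largest entry and $d$ is the largest number of nonzero entries in a row. The *rewired network* is obtained in either of two ways.

- *Directed version.* Each ordered pair $(i,j)$ with $A_{ij}>0$ is a link anchored at $i$.
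- *Undirected version.* Each such unordered pair is one link, which counts for both endpoints and is anchored at one of them. The weights $o_i$ anchored at the nodes must satisfy $\sum_i|o_i-1/2|=o(n)$. The clockwise rule of [4] has this property, and so does a typical random choice of anchors.

Independently for each link, the unanchored endpoint is replaced by a uniformly random node with probability $\beta$. The link weights $A_{ij}$ are multiplied by independent copies of a fixed positive bounded random variable, which may be constant. Parallel links are added, and the rows are normalized to give $W$. An isolated node receives a self-loop.

**Definition 4 (Lattice substrate).** Let $\Omega\subset\mathbb R^D$ be a compact convex set with nonempty interior and $\Omega=-\Omega$. Let the *kernel* $K$ be an even probability density that is continuous on $\Omega$, vanishes outside $\Omega$, and has $K(0)>0$. Take $\mathcal V=\mathbb Z_N^D$ and
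$$A_{ij}\propto K\big((j-i)/k\big)\quad(j\ne i),\qquad k\to\infty,\quad k/N\to0,$$
where $j-i$ is the shortest displacement on the torus. The lattice is *flat* if $K$ is constant on $\Omega$. The *Watts–Strogatz network* is the rewired flat lattice with $D=1$ and $\Omega=[-1,1]$.

Let $\delta(\Omega)$ be the supremum of the densities of packings of $\mathbb R^D$ by translates of $\Omega$. Periodic packings approach this supremum, and $\delta(\Omega)\ge2^{1-D}$ by the Minkowski–Hlawka theorem [17]. Table 1 collects our notation. "With high probability" (w.h.p.) means with probability tending to one.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $r$ | $\beta/(1-\beta)$ |
| $\mu(t)$ | $1-r+2rt$, so that $\mu(1/2)=1$ |
| $\theta(\beta)$ | $\frac12-\frac{1-e^{-r}}{2r}$, the solution of $\mu(\theta)=e^{-r}$ |
| $\bar W$ | $(1-\beta)A+\beta\mathbf 1\mathbf 1^\top/n$ |
| $c$ | $2^{D-1}\delta(\Omega)$, which lies in $[1,2^{D-1}]$ |
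| $\hat K(\xi)$ | $\int K(z)\cos(\xi\cdot z)\,dz$ |

## 3 The Pinning Number of Rewired Networks

### 3.1 Lemmas on Conversion Orders

The first lemma connects the network to the dynamics. It is proved in Appendix A.

**Lemma 1 (Levels).** *Consider system (1).*

1. *If a cohesive set is disjoint from $S$ and its members start with a common opinion, they keep it forever.*
2. *Suppose that the unpinned nodes have levels in $\{1,\dots,R\}$, and that each gives total weight more than $1/2$ to pinned nodes and nodes of lower level. Then $S$ meets every cohesive set and, with $\lambda=1-(1-\gamma)^{1/(R+1)}$,*
$$\|x(t)-u\mathbf 1\|_\infty\le\frac{e^{-\lambda t}}{1-\gamma}\,\|x(0)-u\mathbf 1\|_\infty.\tag{2}$$

The next lemma lets us replace $W$ by $\bar W$, even for orders chosen after seeing the network. It is proved in Appendix B.

**Lemma 2 (Uniform approximation).** *For every substrate, the rewired network satisfies w.h.p.*
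$$\max_{y\in\mathbb R^n}\ \sum_i\big|(W-\bar W)\big(i,\{j:y_j<y_i\}\big)\big|=o(n).\tag{3}$$

The remaining arguments apply to every sequence of row-stochastic matrices satisfying (3), and we fix such a sequence. Property (3) survives moving links of total weight $o(n)$. It therefore also covers the convention of redrawing loops and duplicate links on the ring.

We say that *almost all* nodes of a set satisfy $p_i\le q_i+o(1)$ if, for each fixed $\epsilon>0$, only $o(n)$ of them violate $p_i\le q_i+\epsilon$.

Given a linear order of $\mathcal V$, let $P_i$ be the set of predecessors of $i$. Put $t_i=|P_i|/n$, and let $\ell_i=1-A(i,P_i)$ be the substrate weight that $i$ gives to its successors. Then
$$\bar W(i,P_i)-\frac12=\frac{1-\beta}{2}\big(\mu(t_i)-2\ell_i\big).\tag{4}$$
Thus a node follows its predecessors essentially when $2\ell_i\le\mu(t_i)$. The following lemma, proved in Appendix C, makes one direction precise.

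**Lemma 3 (From orders to pinned sets).** *Suppose that, in some order, almost all nodes outside a set $S_0$ satisfy $2\ell_i\le\mu(t_i)+o(1)$. Then $\mathrm{pin}(W)\le|S_0|+o(n)$.*

*On a lattice substrate, for each $\epsilon>0$ and all large $n$, some set of at most $|S_0|+\epsilon n$ nodes satisfies the hypothesis of Lemma 1(2), with $R$ depending only on $\epsilon$ and $K$.*

We now prove the lower bounds.

**Proposition 4 (Lower bounds).** *Suppose that every cohesive set disjoint from $S$ has at most $n/2$ nodes. Then $\mu(|S|/n)\ge\nu_0-o(1)$, where one may take*

1. *$\nu_0=\max\{0,\,2-\sqrt{1+2r}\}$ for every substrate;*
2. *$\nu_0=e^{-r}$ if the least eigenvalue of $A$ is at least $-o(1)$;*
3. *$\nu_0=e^{-cr}/c$ for a flat lattice.*

*Proof:* Pass to a subsequence on which $|S|/n\to s$. Since $\nu_0\le\mu(1/2)$, we may assume $s<1/2$.

List $S$ first. While more than $n/2$ nodes remain, they do not form a cohesive set. One of them therefore gives weight more than $1/2$ to the listed nodes, and we list it next. Let $U$ consist of the first $\lceil n/2\rceil$ nodes, and complete the order arbitrarily.

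Fix $\epsilon>0$, and let $T$ be the set of $i\in U\setminus S$ with $2\ell_i\le\mu(t_i)+\epsilon$. By (3) and (4), $T$ misses only $o(n)$ nodes of $U\setminus S$. Since $\ell_i\ge0$ and $\epsilon$ is arbitrary, $\mu(s)\ge0$.

(1) The sum $\sum_{i\in U}(1-\ell_i)$ counts the weight of each substrate edge inside $U$ once, so it is at most $|U|/2$. Restricting the sum to $T$, and letting $n\to\infty$ and then $\epsilon\to0$, gives
$$\int_s^{1/2}\Big(1-\frac{\mu(t)}2\Big)dt\le\frac14.$$
This says $r(1/2-s)^2\le s$, which is equivalent to $\mu(s)\ge2-\sqrt{1+2r}$.

For the other two bounds, give each $i\in T$ the weight $h_i=1/(\mu(t_i)+2\epsilon)$. These weights decrease along the order. For large $n$,
$$2\ell_ih_i\le1,\qquad b:=\frac1{1+2\epsilon}\le h_i\le\frac1\epsilon.\tag{5}$$

(2) Extend $h$ by $b$ on $\mathcal V\setminus U$ and by $0$ on $U\setminus T$. Assign each edge meeting $T$ to its earlier endpoint. By monotonicity and (5),
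$$h^\top Ah\le\sum_{i\in T}2\ell_ih_i^2+b^2|\mathcal V\setminus U|\le\mathbf 1^\top h.$$
The eigenvalue assumption now yields
$$-o(n)\le(h-\mathbf 1)^\top A(h-\mathbf 1)\le n-\mathbf 1^\top h.$$
Evaluating $\mathbf 1^\top h/n$ as a Riemann sum, we obtain
$$\frac1{2r}\log\frac{1+2\epsilon}{\mu(s)+2\epsilon}+\frac b2\le1.$$
Letting $\epsilon\to0$ gives $\mu(s)\ge e^{-r}$.

(3) The substrate is a $d$-regular graph with weights $1/d$, and $d=(1+o(1))k^D\operatorname{vol}\Omega$. Let $I$ be a largest independent set. The translates of $(k/2)\Omega$ centered on $I$ give a periodic packing, so $|I|d/2\le(c+o(1))n$.

Let $X$ be any independent set, and let $N[X]$ consist of $X$ and its neighbors. For each translation $z$, the set $X\cup((I+z)\setminus N[X])$ is independent. Hence $|X|\le|(I+z)\cap N[X]|$. Averaging over $z$, as in [14], gives
$$|X|\,d/2\le c\,|N[X]|+o(n).\tag{6}$$

Let $T'=\{i\in T:h_i\ge c\}$. Build an independent set $X$ by repeatedly selecting the earliest remaining node $i$ of $T'$ and deleting it together with its $p_i$ remaining neighbors in $T'$. Let $v_i$ be the number of neighbors of $i$ outside $U$. All these $p_i+v_i$ nodes are successors of $i$. Thus $h_i(p_i+v_i)\le d/2$ by (5), and
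$$\sum_{j\in T'}h_j\le\sum_{i\in X}h_i(1+p_i)\le\frac{|X|}\epsilon+\frac{|X|d}2-c\sum_{i\in X}v_i.$$
We have $|X|=o(n)$ and $|N[X]|\le|U|+\sum_{i\in X}v_i$. By (6), the right-hand side is at most $cn/2+o(n)$.

If $\mu(s)+2\epsilon<1/c$, then passing to the limit, and using $c\ge1$, gives
$$\frac1{2r}\log\frac{1/c}{\mu(s)+2\epsilon}\le\frac c2.$$
In either case $\mu(s)+2\epsilon\ge e^{-cr}/c$, and we let $\epsilon\to0$. ∎

For upper bounds on lattices, identify $\mathcal V$ with the box $\{0,\dots,N-1\}^D$. A *slab* of width $b-a$ is a set $\{i:a\le i_1/N<b\}$, with $a<b$ fixed. We fill different slabs with different patterns of unpinned nodes.

**Definition 5 (Feasible pair).** A pair $(\nu,m)$ is *feasible* for a lattice substrate if there are sets $F\subseteq\mathcal V$ and labels $y\in\mathbb R^n$ such that $F$ has density $m+o(1)$ in every slab, and almost all $i\in F$ satisfy
$$2A\big(i,\{j\in F:y_j\ge y_i\}\big)\le\nu+o(1).$$

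The next lemma is proved in Appendix D.

**Lemma 5 (Patterns).** *The following pairs are feasible.*

1. *Uniform pattern: $(\nu,\nu)$ for $0<\nu\le1$.*
2. *Clusters, on a flat lattice: $\big(\nu,\ c'\nu/(1+b_\nu)^D\big)$ for $0<\nu\le1$ and $0<c'<c$, where $b_\nu=2(\nu/2)^{1/D}$.*
3. *Stripes, if $D\ge2$ and $\hat K(\xi)<0$: $\big((1-\eta)m,\ m\big)$ for all sufficiently small $b>0$ and $0<m\le1/(1+b)$, where $\eta=-b^2\hat K(\xi)/2$.*

**Proposition 6 (Combining patterns).** *Let $0<\nu_0<1$. Let $f:[\nu_0,1]\to(0,1]$ be piecewise continuous and bounded away from zero, with every pair $(\nu,f(\nu))$ feasible. If*
$$\int_{\nu_0}^1\frac{d\nu}{f(\nu)}<r,\tag{7}$$
*then Lemma 3 applies with $\mu(|S_0|/n)\to\nu_0$.*

*Proof:* Define $s$ by $\mu(s)=\nu_0$. Since $f\le1$, (7) gives $0<s<1/2$. Divide $[s,1/2]$ into equal intervals with endpoints $s=s_0<\dots<s_L=1/2$.

For $0\le a<L$, take a slab of width $(s_{a+1}-s_a)/f(\mu(s_a))$ and use in it the pattern for $\nu=\mu(s_a)$. By (7), these widths sum to less than $1/2$ for a sufficiently large fixed $L$. So the slabs can be disjoint and leave room for a last slab, numbered $L$, of width $1/2$. In it we use the pattern $(1,1)$.

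Let $S_0$ contain all nodes not selected by these patterns. Then $|S_0|=sn+o(n)$. Order $S_0$ first, and then the selected nodes by slab and by label.

A selected node in slab $a$ has $t_i\ge s_a-o(1)$. Since $k/N\to0$, almost all nodes have all their substrate neighbors in their own slab. Hence almost all selected nodes in slab $a$ satisfy $2\ell_i\le\mu(s_a)+o(1)\le\mu(t_i)+o(1)$. ∎

### 3.2 Main Results

Throughout, $\beta\in(0,1)$ is fixed and either version of the rewiring may be used.

**Theorem 7 (Watts–Strogatz networks).** *Let $W$ be the Watts–Strogatz network of degree $2k$, where $k\to\infty$ and $k/n\to0$. For each $\epsilon>0$, the following hold w.h.p.*

1. *Every set of at most $(\theta(\beta)-\epsilon)n$ pinned nodes misses a cohesive set of more than $n/2$ nodes. If these nodes start in agreement, they never move.*
2. *For some set of at most $(\theta(\beta)+\epsilon)n$ pinned nodes, all solutions of (1) satisfy (2), with $\lambda>0$ depending only on $\epsilon$ and $\gamma$.*

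*In particular, $\mathrm{pin}(W)/n\to\theta(\beta)$ in probability.*

*Proof:* Intervals tile the line, so $c=1$. Statement 1 follows from Proposition 4(3) and Lemma 1(1).

For statement 2, take $f(\nu)=\nu$, which is feasible by Lemma 5(1). Condition (7) holds for every $\nu_0\in(e^{-r},1)$. Apply Proposition 6 with $\nu_0$ close to $e^{-r}$, and then Lemma 3 and Lemma 1(2). ∎

The proof of statement 2 works on every lattice substrate, with $\lambda$ also depending on $K$. In higher dimensions the manipulator can sometimes do better.

**Theorem 8 (Packing density).** *There is a constant $C_D$, depending only on $D$, such that every rewired flat lattice satisfies w.h.p.*
$$\frac{e^{-cr}}{2rc}-o(1)\ \le\ \frac{\mathrm{pin}(W)}n-\Big(1-\frac1{2\beta}\Big)\ \le\ \frac{C_D\,e^{-cr}}{2r}+o(1),$$
*where $c=2^{D-1}\delta(\Omega)$.*

*Proof:* The middle expression equals $\mu(\mathrm{pin}(W)/n)/(2r)$, so the lower bound is Proposition 4(3). Define $C_D$ by the convergent integral
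$$\log C_D=\int_0^1\frac{(1+b_\nu)^D-1}{\nu}\,d\nu.$$
If $C_De^{-cr}\ge1$, the uniform pattern already gives the upper bound. Otherwise take any $\nu_0\in(C_De^{-cr},1)$. For the cluster pattern, the integral in (7) is at most $\log(C_D/\nu_0)/c'$. This is less than $r$ when $c'$ is close to $c$. Proposition 6 and Lemma 3 complete the proof. ∎

**Theorem 9 (Range of validity of the ring formula).** *Consider a rewired lattice with kernel $K$.*

1. *If $\hat K\ge0$ everywhere, all conclusions of Theorem 7 hold, with $\lambda$ also depending on $K$.*
2. *If $D\ge2$ and $\hat K$ takes a negative value, there is $\kappa>0$ such that $\mathrm{pin}(W)\le(\theta(\beta)-\kappa)n$ w.h.p.*

*Proof:* (1) It remains only to verify the hypothesis of Proposition 4(2). Up to a uniform error $o(1)$, the eigenvalues of $A$ are values of
$$\Lambda(\omega)=k^{-D}\sum_{z\in\mathbb Z^D}K(z/k)\cos(\omega\cdot z),\qquad\omega\in[-\pi,\pi]^D.$$
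Let $K_k$ equal $K(z/k)$ on the cube of side $1/k$ centered at $z/k$. Then $\|K_k-K\|_1\to0$, and
$$\Lambda(\omega)\prod_{j=1}^D\frac{\sin(\omega_j/2)}{\omega_j/2}=\hat K_k(k\omega)\ge-\|K_k-K\|_1.$$
The product is at least $(2/\pi)^D$, so $\Lambda\ge-o(1)$ uniformly.

(2) In Lemma 5(3), choose $b$ so small that $\nu_1:=(1-\eta)/(1+b)>e^{-r}$. Put $f(\nu)=\nu/(1-\eta)$ for $\nu\le\nu_1$, and $f(\nu)=\nu$ otherwise. Then $\int_{e^{-r}}^1d\nu/f(\nu)<r$, so (7) holds for some $\nu_0<e^{-r}$. Apply Proposition 6 and Lemma 3. ∎

The last result needs no geometry.

**Theorem 10 (Resilience guaranteed by rewiring).** *Let*
$$\theta_*(\beta)=\frac12-\frac{\min\{1,\ \sqrt{1+2r}-1\}}{2r}.$$
*For every substrate in the sense of Definition 3, $\mathrm{pin}(W)\ge(\theta_*(\beta)-o(1))n$ w.h.p. For each $\beta$, there is a substrate for which $\mathrm{pin}(W)/n\to\theta_*(\beta)$ in probability.*

*Proof:* The lower bound is Proposition 4(1). For the construction, note that $0<\theta_*<1/2$, $\mu(\theta_*)\ge0$ and $r(1/2-\theta_*)^2\le\theta_*$.

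Take $L$ groups of $L$ nodes, so that $n=L^2$. Let $S_0$ be the union of the first $a_0=\lceil\theta_*L+\sqrt L\rceil$ groups. Put
$$q_a=\tfrac12\min\{1,\mu(a/L)\}\quad(a_0<a<L),\qquad q_{a_0}=q_L=0.$$
Join every node of group $a$ to every node of group $a+1$ with weight $q_a/L$. Each node in a group $a>a_0$ spreads its remaining weight $1-q_{a-1}-q_a$ evenly over $S_0$, through symmetric links. These links have total weight at most
$$n\int_{\theta_*}^{1/2}(1-\mu(t))\,dt+O(L)=nr(1/2-\theta_*)^2+O(L)\le|S_0|$$
for large $L$. Each node of $S_0$ thus has the same nonnegative weight left, and spreads it evenly over the rest of $S_0$.

The resulting matrix is symmetric and stochastic with entries $O(1/L)$, so it is a substrate. Order the nodes by group. A node in a group $a>a_0$ has $2\ell_i=2q_a\le\mu(t_i)+O(1/L)$, and Lemma 3 applies. ∎

## 4 Further Discussion

*The optimal intervention.* As the slabs become thin, the strategy of Theorem 7 takes a simple form. Pin the node at position $z\in[0,1/2]$ along the ring with probability $1-e^{-r(1-2z)}$, and pin almost nobody on the other half. At $\beta=1/2$, the pinned fraction is $1/(2e)\approx0.184$.

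*Rewiring and density.* The function $\theta$ increases strictly from $0$ to $1/2$. This proves, for large degree, the dependence on rewiring observed in [1]. The limit does not depend on $k$, so further density has no first-order effect in the range $1\ll k\ll n$. Both $\theta$ and $\theta_*$ equal $\beta/4+O(\beta^2)$. To first order in $\beta$, no substrate is less resilient than the ring.

*Clustering.* Compare undirected rewirings of two flat lattices with the same size, degree and $\beta$: the ring, and the planar lattice with $\Omega=[-1,1]^2$. Before rewiring, a fraction $(3/4)^D+o(1)$ of the pairs of neighbors of a node are adjacent. A triangle survives with probability $(1-\beta)^3$, and new triangles contribute $o(1)$; see [18] for the ring. The clustering coefficients therefore tend to $\frac34(1-\beta)^3$ and $\frac9{16}(1-\beta)^3$.

For the square, $\hat K(\xi)=\prod_j\sin(\xi_j)/\xi_j$ takes negative values. By Theorem 9, the less clustered network is strictly less resilient, for every $\beta\in(0,1)$. So the relation between clustering and resilience suggested in [1] holds along the Watts–Strogatz family but fails across small-world networks.

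*Limits of exact formulas.* By Theorem 8, the pinned fractions of a flat lattice as $\beta\to1$ determine $\delta(\Omega)$. For a disc, $c=\pi/\sqrt3$. A formula as explicit as that of Theorem 7 for Euclidean balls in every dimension would give the optimal sphere-packing density in every dimension.

## 5 Conclusions

We have determined the asymptotic cost of steering the weighted-median dynamics on Watts–Strogatz networks of large degree, identified the lattices in dimension at least two that share this cost, and found the least cost over all substrates. The results do not give numerical values at small fixed degrees, such as the degree six simulated in [1]. That regime remains open, as does the exact cost in dimension at least two when $\hat K$ changes sign.

## Appendix A. Proof of Lemma 1

(1) Suppose that all members of the cohesive set hold the opinion $a$. Then $a$ is a weighted median for each of them, so their velocities vanish. The vector field is Lipschitz and tangent to this affine subspace, which is therefore invariant.

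(2) In a set disjoint from $S$, a node of lowest level gives more than half its weight to nodes outside the set. So the set is not cohesive.

For (2), translate so that $u=0$ and give the pinned nodes level $0$. Put $q=1-\lambda$, $v_i=q^{-\mathrm{level}(i)}$ and $V(x)=\max_i|x_i|/v_i$. A weighted median lies in every interval carrying weight more than $1/2$. Hence $|\mathrm{Med}_i|\le qv_iV$ for unpinned $i$. For pinned $i$,
$$(1-\gamma)|\mathrm{Med}_i|\le(1-\gamma)q^{-R}V=qv_iV.$$
The upper Dini derivative of $V$ along (1) is thus at most $-\lambda V$. Since $V\le\|x\|_\infty\le V/(1-\gamma)$, the estimate follows. ∎

## Appendix B. Proof of Lemma 2

Scale the random multipliers to have mean one. Write the unnormalized matrix as $B=B'+B''$, where $B'$ contains the retained links and $B''$ the rewired ones. Then $\mathbb EB'=(1-\beta)A$. The entries of $\mathbb EB''$ differ from $\beta/n$ by a total of $o(n)$. In the undirected version, this holds because the off-diagonal entries are $\beta(o_i+o_j)/n$.

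Fix a matrix $Z$ with entries in $[-1,1]$. Each of $\sum Z_{ij}B'_{ij}$ and $\sum Z_{ij}B''_{ij}$ is a sum of independent terms, one of size $O(A_{ij})$ for each link. Since $\sum A_{ij}^2\le na_{\max}$, Hoeffding's inequality bounds the probability of a deviation $\epsilon n$ by $2\exp(-c_0\epsilon^2n/a_{\max})$, for a constant $c_0>0$. Consequently, w.h.p. all deviations are $o(n)$ over any prescribed family of $(1+d)^{O(n)}$ matrices $Z$. We use three families.

*Normalization.* The matrices $Z_{ij}=\sigma_i$, with $\sigma\in\{\pm1\}^n$, give
$$\sum_{i,j}|W_{ij}-B_{ij}|=\sum_i|B(i,\mathcal V)-1|=o(n).$$

*Retained links.* Use $Z_{ij}=\sigma_i\mathbf 1[y_j<y_i]$, restricted to the substrate edges. Breaking the ties of $y$ by increasing and by decreasing index gives two acyclic orientations, which together determine these comparisons. An acyclic orientation is determined by its out-degrees, as one sees by repeatedly deleting a sink. So there are at most $2^n(d+1)^{2n}$ such matrices. This proves the analogue of (3) for $B'-(1-\beta)A$.

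*Rewired links.* The $4^n$ matrices $Z_{ij}=\sigma_i\mathbf 1[j\in U]$ give
$$\sum_i\big|B''(i,U)-\beta|U|/n\big|=o(n)\quad\text{uniformly in }U.$$
Given $y$ and a fixed integer $L$, sort the nodes by $y$ and let $U_a$ consist of the first $\lfloor an/L\rfloor$ nodes. Each set $\{j:y_j<y_i\}$ lies between two consecutive sets $U_a$. Since $B''\ge0$, the total error for the rewired links is at most $n/L+1+(L+1)\,o(n)$. As $L$ is arbitrary, this is $o(n)$.

Adding the three estimates proves (3). ∎

## Appendix C. Proof of Lemma 3

Fix $\epsilon\in(0,1)$. By (4), almost all $i\notin S_0$ have $p_i:=\bar W(i,P_i)\ge1/2-o(1)$.

Form a set $Z$ by selecting each node independently with probability $\epsilon/2$, and move $Z$ to the front of the order. For $i\notin Z$, the new predecessor weight has mean $p_i+\frac\epsilon2(1-p_i)-o(1)$. Its variance is at most $\max_j\bar W_{ij}=o(1)$. We can therefore fix $Z$, of size $\epsilon n/2+o(n)$, so that all but $o(n)$ nodes outside $S_0\cup Z$ satisfy
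$$\bar W(i,P_i)\ge\tfrac12+\tfrac\epsilon5.\tag{8}$$
By (3), all but $o(n)$ of them have $W(i,P_i)>1/2$. Pin $S_0$, $Z$ and the exceptions, and use ranks as levels in Lemma 1(2). Since $\epsilon$ is arbitrary, the first claim follows.

On a lattice we compress the new order. Let $L$ and $M$ be large fixed integers. Cut the order into $L$ consecutive *blocks* of nearly equal size. Cut the box into cubes of side $Mk$, leaving $o(n)$ nodes over. Within each cube, number consecutive *groups* of $\lceil k^D/L\rceil$ nodes along the order. Define the level of a node as the pair (block number, group number), ordered lexicographically, and give the leftover nodes group number $1$. There are at most $R=M^DL^2$ levels.

All but $O(n/M)+o(n)$ nodes have all their substrate neighbors in their own cube. For such a node, every preceding neighbor outside its own group has lower level, and its own group has $A$-weight $O(1/L)$. Moreover, all nodes in earlier blocks have lower level. Replacing predecessors by nodes of lower level thus lowers the $\bar W$-weight by at most $O(1/L)+o(1)$.

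Choose $L$ so that this loss is below $\epsilon/10$, and $M$ so that fewer than $\epsilon n/4$ nodes are excluded. By (3) and (8), all but $o(n)$ of the remaining nodes outside $S_0\cup Z$ give $W$-weight more than $1/2$ to lower levels. Pin all other nodes. ∎

## Appendix D. Proof of Lemma 5

We ignore the $o(n)$ nodes within distance $O(k)$ of the boundary of the box. When $F$ is chosen by independent trials, the weight in Definition 5 has variance at most $a_{\max}=o(1)$, and the slab densities concentrate. In that case it suffices to compute means.

(1) Include each node with probability $\nu$, and put $y_i=i_1$. By symmetry, $A(i,\{j:j_1\ge i_1\})=1/2+o(1)$.

(2) Let $P$ be the set of centers of a periodic packing by translates of $\Omega/2$, with density $2^{1-D}c'$. Write $b=b_\nu$. The clusters are the interiors of the sets $(1+b)p+(b/2)\Omega$, $p\in P$. Let $F$ contain the nodes $i$ for which $i/k$ lies in a cluster, and let $y$ be constant. The density of $F$ in each slab tends to
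$$2^{1-D}c'\,\frac{b^D}{(1+b)^D}=\frac{c'\nu}{(1+b)^D}.$$
In the norm with unit ball $\Omega$, points of different clusters are more than $1$ apart. So a node of $F$ has no neighbor in another cluster. Its own cluster has weight at most $(b/2)^D+o(1)=\nu/2+o(1)$.

(3) We modulate the density in the direction $\xi$ and move a front along the resulting stripes. The front is bent so that all its nodes have the same unconverted weight ahead of them.

Choose a unit vector $\tau\perp\xi$, which is possible because $D\ge2$. Put $g(v)=1+b\cos v$. For a continuous $2\pi$-periodic function $\varphi$, define
$$\mathcal L_b\varphi(v)=\int K(z)\,g(v+\xi\cdot z)\,\mathbf 1\big[\tau\cdot z\ge\varphi(v+\xi\cdot z)-\varphi(v)\big]\,dz.$$

We first show that $\mathcal L_b\varphi$ is constant for some $\varphi$ when $b$ is small. Write $z=a\tau+w$ with $w\in\tau^\perp$, and note that $\xi\cdot z=\xi\cdot w$. Integrating first in $a$, decompose
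$$\mathcal L_b\varphi=\tfrac12+\mathcal T\varphi+\mathcal Q_b\varphi,\qquad
\mathcal T\varphi(v)=\int_{\tau^\perp}K(w)\big(\varphi(v)-\varphi(v+\xi\cdot w)\big)\,dw.$$
Here $\|\mathcal Q_b0\|_\infty\le b$. On the ball $\|\varphi\|_\infty\le\rho$, the Lipschitz constant of $\mathcal Q_b$ is at most
$$O(b)+2\int_{\tau^\perp}\sup_{|a|\le2\rho}|K(a\tau+w)-K(w)|\,dw.$$
This tends to zero with $b$ and $\rho$ by dominated convergence, since $K$ is continuous at almost every point of $\tau^\perp$.

The operator $\mathcal T$ is a positive multiple of the identity minus a convolution with an integrable function on the circle. This convolution is compact. The eigenvalue of $\mathcal T$ on the $j$-th Fourier mode is $\int_{\tau^\perp}K(w)(1-\cos(j\xi\cdot w))\,dw$, which is positive for $j\ne0$. By the Fredholm alternative, $\mathcal T$ has a bounded inverse on continuous functions of mean zero.

Let $\Pi$ subtract the mean. For small $\rho$, and then small $b$, the map $-\mathcal T^{-1}\Pi\mathcal Q_b$ is a contraction of the ball into itself. At its fixed point $\varphi$, the function $\mathcal L_b\varphi$ equals a constant $\ell$.

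To compute $\ell$, multiply by $g(v)$ and average over $v$. The substitution $(v,z)\mapsto(v+\xi\cdot z,-z)$ exchanges the indicator with its complement, up to a null set. Therefore
$$2\ell=\frac1{2\pi}\int_0^{2\pi}\!\!\int K(z)\,g(v)\,g(v+\xi\cdot z)\,dz\,dv=1+\frac{b^2}2\hat K(\xi)=1-\eta.$$

Finally, include node $i$ in $F$ with probability $m\,g(\xi\cdot i/k)\le1$, and put
$$y_i=\tau\cdot i/k-\varphi(\xi\cdot i/k).$$
The mean density in each slab tends to $m$, because $k\to\infty$ and $N/k\to\infty$. The mean weight in Definition 5 is, up to $o(1)$, a Riemann sum for $m\,\mathcal L_b\varphi(\xi\cdot i/k)=m\ell$. These sums converge uniformly in $i$, since the integrands are discontinuous only on $\partial\Omega$ and on graphs of functions with a common modulus of continuity. ∎
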